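# A Short Proof of Parzen's General Solution of the Linear Prediction Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof that the best linear predictor of a random variable from a time series is a reproducing-kernel inner product. The random variables are real and have finite second moments. The index set is arbitrary, and no stationarity, continuity, separability, or nonsingularity is required. The proof uses only the completeness of the space of square-integrable random variables and the triangle inequality for a nonnegative quadratic form.

The result is Theorem 3.2 of Parzen [1]. Together with his Theorem 3.1, which constructs the space in question, I take it to be the main theorem of that paper. His derivation is brief because it relies on Aronszajn [2] for the uniqueness of the space and on the projection theorem for the existence of the predictor. But the prediction theorem contains the projection theorem for random variables, as one sees by taking all the members of a closed subspace as the time series. A complete proof must therefore supply that theorem, and neither result is assumed here.

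The idea is to lower the second moment of the variable to be predicted by the infimum of the mean-square prediction errors, leaving all other second moments unchanged. The resulting quadratic form is still nonnegative, and with respect to it the variable is a limit of linear combinations of the observations. That limit is the predictor.

The closest earlier work known to me is the method of minimizing sequences of Levi [3], applied to Hilbert space by Riesz [4]. Half of our inequality (2.7) is Beppo Levi's inequality. The resulting membership criterion is also known, in the form that $h$ belongs to the reproducing-kernel space if and only if $cK(s,t)-h(s)h(t)$ is nonnegative definite for some $c>0$ (see [5], Chap. 3). What I add is the observation that Levi's inequality is one side of a triangle inequality, so that it needs no derivation of its own, and that the two sides together give the whole theorem. I know of no earlier proof arranged in this way, although so elementary a remark may be folklore.

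For comparison, the shortest complete route previously known to me has four steps. The parallelogram law, or Levi's inequality, shows that a minimizing sequence converges. A further argument shows that the residual is orthogonal to the observations. The Pythagorean theorem gives the error formula (for these three steps, see [6]). Finally, an argument by density and pointwise limits identifies the function space. Recent accounts retain the combination of an isometry with an orthogonal projection [7], [8], or construct the space by limits over finite sets or by Riesz representation [9]. Here the first three steps are replaced by one inequality, and the fourth by a second application of the same lemma. The gain is modest in length, since the classical proof is not long. It consists in having one argument in place of four.

The following problems are treated.

*Prediction:* Given the second moments, find the best linear predictor and its error. Sections 2 and 3 contain the whole proof of the main theorem, and the claim of simplification refers to them.

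*Smoothing and unbiased prediction:* Given the proper covariance kernel, and a class of possible means lying in its reproducing-kernel space, find the best unbiased linear estimates and predictors. Sections 4 and 5 deduce Theorems 4.1 and 7.1 of [1] along familiar lines.

*Probability densities:* Decide whether two normal time series with a common covariance kernel, one of them with mean zero, have equivalent distributions. Section 6 deduces the theorem quoted in Section 8 of [1].

The iterative method and the random regression coefficients of [1] are not discussed.

## 2. An Approach to Prediction through the Triangle Inequality

The lemma of this section will be used both for random variables and for functions, so we state it abstractly. Let $\{x(t),\,t\in T\}$ be a family of vectors in a real Hilbert space $H$. Let $L$ be its closed linear span, and let $K(s,t)=(x(s),x(t))$.

The letters $a$ and $b$ denote *weights*, that is, real functions on $T$ vanishing outside a finite set. For any real function $h$ on $T$, write

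$$
x_a=\sum_t a(t)x(t),\qquad h_a=\sum_t a(t)h(t),\qquad Q(a)=\sum_{s,t}a(s)a(t)K(s,t)=\|x_a\|^2, \tag{2.1}
$$

and define

$$
N(h)=\sup_a\,\{2h_a-Q(a)\}. \tag{2.2}
$$

The number $N(h)$, which may be infinite, depends only on $h$ and $K$. If $h(t)=(z,x(t))$ for some $z$ in $H$, then

$$
2h_a-Q(a)=\|z\|^2-\|z-x_a\|^2, \tag{2.3}
$$

so that $N(h)$ is finite. Note also that *a vector $u$ in $L$ is determined by the numbers $(u,x(t))$*. Indeed, if they all vanish, then $u$ is orthogonal to every $x_a$ and, by continuity, to itself.

**LEMMA 2.1.** (*Completion of the square.*) *If $N(h)<\infty$, there is a vector $u$ in $L$ such that, for every weight $a$,*

$$
N(h)-2h_a+Q(a)=\|u-x_a\|^2. \tag{2.4}
$$

*In particular,*

$$
\|u\|^2=N(h),\qquad (u,x(t))=h(t)\quad\text{for all } t \text{ in } T. \tag{2.5}
$$

PROOF. On pairs consisting of a real number $\lambda$ and a weight $a$, consider the quadratic form

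$$
F(\lambda,a)=\lambda^2N(h)-2\lambda h_a+Q(a). \tag{2.6}
$$

It is nonnegative, since $F(0,a)=\|x_a\|^2$, while for $\lambda\ne0$ we have $F(\lambda,a)=\lambda^2F(1,a/\lambda)\ge0$ by (2.2). Hence $F^{1/2}$ obeys the triangle inequality.† Put $r(a)=F(1,a)^{1/2}$. Since $(1,a)=(0,a-b)+(1,b)$,

$$
\bigl|\,r(a)-\|x_a-x_b\|\,\bigr|\le r(b). \tag{2.7}
$$

By (2.2) there are weights $b_n$ with $r(b_n)\to0$. Taking $a=b_k$ and $b=b_n$ in (2.7) shows that $\{x_{b_n}\}$ is a Cauchy sequence; let $u$ be its limit. Taking $a$ fixed and $b=b_n$ in (2.7) then gives $r(a)=\|x_a-u\|$, which is (2.4). For (2.5), take first $a=0$ and then the unit weight at $t$. ∎

† If $F$ is a nonnegative quadratic form with symmetric bilinear form $B$, then $F(y+\theta y')\ge0$ for all real $\theta$. Hence $B(y,y')^2\le F(y)F(y')$, and so $F(y+y')^{1/2}\le F(y)^{1/2}+F(y')^{1/2}$. Strict positivity is not needed. The same fact is already used in showing that root mean square is a norm.

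**COROLLARY 2.2.** *For each $z$ in $H$ there is exactly one $u$ in $L$ with $(u,x(t))=(z,x(t))$ for all $t$. For every $v$ in $L$,*

$$
\|z-v\|^2=\|z\|^2-\|u\|^2+\|u-v\|^2. \tag{2.8}
$$

PROOF. Apply the lemma to $h(t)=(z,x(t))$. Substituting (2.3) in (2.4) gives (2.8) for $v=x_a$, and continuity gives it for all $v$ in $L$. ∎

We call $u$ the *projection* of $z$ onto $L$. In this case, if $d$ is the distance from $z$ to $L$, the form (2.6) is

$$
F(\lambda,a)=\|\lambda z-x_a\|^2-\lambda^2d^2 .
$$

This is the lowering of the second moment described in the introduction.

*Example 2A.* (*A single observation.*) Let $T$ have one point, with $\|x\|^2=k>0$, so that $h$ and $a$ are numbers. Then $N(h)=h^2/k$ and $F(\lambda,a)=(\lambda h-ka)^2/k$. The form vanishes at $(1,h/k)$, and $u=(h/k)x$ is the usual regression on $x$.

## 3. Solution of the Problem of Linear Prediction

Let $\{X(t),\,t\in T\}$ be a time series with covariance kernel $K(s,t)=E[X(s)X(t)]$. Let $L_2(X)$ be its closed linear span among the square-integrable random variables. For any square-integrable $Z$, put

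$$
\rho_Z(t)=E[ZX(t)]. \tag{3.1}
$$

**THEOREM 3.1.** (*Existence and uniqueness of the reproducing-kernel space.*) *The functions $\rho_U$, for $U$ in $L_2(X)$, form a Hilbert space $H(K)$ under the inner product $(\rho_U,\rho_V)_K=E[UV]$. For every $t$ in $T$ and $h$ in $H(K)$,*

$$
K(\cdot,t)\in H(K),\qquad h(t)=(h,K(\cdot,t))_K. \tag{3.2}
$$

*No other Hilbert space of real functions on $T$ has these two properties. Moreover, $h$ belongs to $H(K)$ if and only if $N(h)<\infty$, and then $\|h\|_K^2=N(h)$.*

PROOF. The linear map $U\mapsto\rho_U$ is one-to-one on $L_2(X)$, as noted before Lemma 2.1. It therefore carries the Hilbert-space structure of $L_2(X)$ to $H(K)$. It sends $X(t)$ to $K(\cdot,t)$, and (3.2) follows from (3.1).

Now let $H$ be any Hilbert space of real functions on $T$ with the properties (3.2). Take $x(t)=K(\cdot,t)$, so that $(x(s),x(t))=K(s,t)$. If $h$ is in $H$, then $N(h)<\infty$ by (2.3). If $N(h)<\infty$, the vector $u$ of Lemma 2.1 satisfies $u(t)=(u,x(t))=h(t)$ for all $t$. Hence $h=u$ is in $H$, and $\|h\|^2=N(h)$. Thus $K$ determines both the members of $H$ and their norms. ∎

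Write $(h,X)_K$ for the member $U$ of $L_2(X)$ with $\rho_U=h$.

**THEOREM 3.2.** (*Solution of the prediction problem.*) *The map $h\mapsto(h,X)_K$ is a linear bijection from $H(K)$ onto $L_2(X)$ that preserves inner products and sends $K(\cdot,t)$ to $X(t)$. If $E[Z^2]<\infty$, then $\rho_Z$ belongs to $H(K)$, and the unique minimum mean-square error linear predictor of $Z$ is*

$$
E^*[Z\mid X(t),\,t\in T]=(\rho_Z,X)_K. \tag{3.3}
$$

*Its mean-square error is $E[Z^2]-(\rho_Z,\rho_Z)_K$.*

PROOF. The first assertion is the construction of $H(K)$. Corollary 2.2, with $x(t)=X(t)$ and $z=Z$, gives $U$ in $L_2(X)$ with $\rho_U=\rho_Z$. Thus $\rho_Z$ is in $H(K)$ and $U=(\rho_Z,X)_K$. With $v=(g,X)_K$, equation (2.8) reads

$$
E\,|Z-(g,X)_K|^2=E[Z^2]-\|\rho_Z\|_K^2+\|g-\rho_Z\|_K^2 . \tag{3.4}
$$

The last term vanishes exactly when $g=\rho_Z$. ∎

This completes the proof of the main theorem.

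## 4. Application to Linear Smoothing (Regression Analysis)

Let $M$ be a nonempty class of functions on $T$. For each $m$ in $M$, let $P_m$ be a probability measure on a common sample space, under which

$$
E_m[X(t)]=m(t),\qquad \operatorname{Cov}[X(s),X(t)]=K(s,t). \tag{4.1}
$$

Theorem 3.1, applied to the centered series, gives a space $H(K)$ that does not depend on $m$. We assume that $M\subset H(K)$. Let $\bar M$ be the closed linear span of $M$, and let $\Pi$ be the projection onto $\bar M$ given by Corollary 2.2.

An estimate must not depend on the unknown $m$. By a *linear estimate* we therefore mean a random variable that is the mean-square limit, under every $P_m$, of one sequence of finite combinations $X_a$. Two estimates are identified if they agree almost surely under every $P_m$.

**THEOREM 4.1.** (*Minimum-variance unbiased linear estimation.*) *Assume (4.1) and $M\subset H(K)$.*

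i. *There is a linear bijection $h\mapsto(h,X)_K$ from $H(K)$ onto the linear estimates such that, for every $m$ in $M$,*

$$
(K(\cdot,t),X)_K=X(t),\qquad E_m[(h,X)_K]=(h,m)_K,\qquad \operatorname{Cov}[(h,X)_K,(g,X)_K]=(h,g)_K. \tag{4.2}
$$

*Under each single $P_m$, it is a bijection onto $L_2(X)$.*

ii. *For $f$ in $H(K)$, the unique uniformly minimum-variance unbiased linear estimate of $(f,m)_K$ is $(\Pi f,X)_K$. In particular, that of $m(t)$ is*

$$
m^*(t)=(\Pi K(\cdot,t),X)_K. \tag{4.3}
$$

iii. *Suppose that $\bar M$ has a finite basis $w_1,\dots,w_q$, and write $m=\sum\beta_jw_j$. Let $G$ be the matrix with entries $(w_i,w_j)_K$, let $S$ be the column with entries $(w_j,X)_K$, and let $\beta^*$ solve the normal equations $G\beta^*=S$. For any column $\psi$ of constants, the best unbiased linear estimate of $\psi^{\rm tr}\beta$ is $\psi^{\rm tr}\beta^*$, with variance $\psi^{\rm tr}G^{-1}\psi$. In particular, if $w(t)$ is the column with entries $w_j(t)$,*

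$$
(\det G)\,m^*(t)=-\begin{vmatrix}G&S\\ w(t)^{\rm tr}&0\end{vmatrix},\qquad
(\det G)\operatorname{Var}[m^*(t)]=-\begin{vmatrix}G&w(t)\\ w(t)^{\rm tr}&0\end{vmatrix}. \tag{4.4}
$$

PROOF. i. The functions $K_a=\sum a(t)K(\cdot,t)$ are dense in $H(K)$, by its construction. We have $E_m[X_a]=(K_a,m)_K$ and $\operatorname{Cov}[X_a,X_b]=(K_a,K_b)_K$, whence

$$
\|K_a\|_K^2\le E_m[X_a^2]\le(1+\|m\|_K^2)\,\|K_a\|_K^2. \tag{4.5}
$$

For each $m$, therefore, the map $K_a\mapsto X_a$ extends by continuity to a linear bijection $J_m$ from $H(K)$ onto the space $L_2(X)$ formed with $P_m$. This bijection satisfies (4.2).

Given $h$, choose weights $a_n$ with $\|K_{a_n}-h\|_K\le2^{-n}$. For every $m$ the series $\sum_nE_m|X_{a_n}-J_mh|^2$ converges, so $X_{a_n}\to J_mh$ almost surely under $P_m$. Define $(h,X)_K$ to be $\lim X_{a_n}$ where a finite limit exists, and $0$ elsewhere. It is a version of $J_mh$ for all $m$ at once.

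Conversely, suppose that a sequence $X_{a_n}$ converges in mean square to $U$ under every $P_m$. By (4.5), $K_{a_n}$ converges to some $h$, and then $U=(h,X)_K$.

ii. The estimate $(g,X)_K$ has variance $\|g\|_K^2$. It is unbiased if and only if

$$
(g,m)_K=(f,m)_K\quad\text{for all } m \text{ in } M. \tag{4.6}
$$

By Corollary 2.2, applied to the family $M$, this holds for $g=\Pi f$, and every solution $g$ has projection $\Pi f$. Taking $z=g$ and $v=u=\Pi f$ in (2.8), we find that every solution satisfies

$$
\|g\|_K^2=\|\Pi f\|_K^2+\|g-\Pi f\|_K^2. \tag{4.7}
$$

Thus $\Pi f$ is the unique solution of least norm. For (4.3), take $f=K(\cdot,t)$.

iii. The function $f=\sum_j(G^{-1}\psi)_jw_j$ lies in $\bar M$ and satisfies $(f,m)_K=\psi^{\rm tr}\beta$. By part ii, the best estimate is $(f,X)_K=\psi^{\rm tr}G^{-1}S$, with variance $\|f\|_K^2=\psi^{\rm tr}G^{-1}\psi$. For (4.4), take $\psi=w(t)$ and note that $G$, bordered by a column $y$, a row $\psi^{\rm tr}$, and a zero, has determinant $-(\det G)\,\psi^{\rm tr}G^{-1}y$. ∎

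REMARK. The special formulas of [1] are the cases $q=1$ and $q=2$. For $q=1$ the variance of $m^*(t)$ is $w^2(t)/(w,w)_K$. The expression printed in equation (4.17) of [1] is the variance of $\beta^*$.

## 5. Application to Unbiased Linear Prediction

We keep the assumptions and notation of Section 4. A linear estimate is an *unbiased predictor* of $Z$ if it has the same mean as $Z$ under every $P_m$. Parzen credits this notion to Dolph and Woodbury [10].

**THEOREM 5.1.** *Let $Z$ have finite variance, and let $\operatorname{Var}[Z]$ and $\rho_Z(t)=\operatorname{Cov}[Z,X(t)]$ be the same under every $P_m$. Suppose that, for some $h$ in $H(K)$, we have $E_m[Z]=(h,m)_K$ for all $m$ in $M$. Then $\rho_Z$ belongs to $H(K)$, and the unique unbiased linear predictor of least mean-square error is*

$$
Z^*=(\rho_Z,X)_K+(\Pi(h-\rho_Z),X)_K. \tag{5.1}
$$

*For every $m$ in $M$,*

$$
E_m|Z^*-Z|^2=\operatorname{Var}[Z]-\|\rho_Z\|_K^2+\|\Pi(h-\rho_Z)\|_K^2. \tag{5.2}
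$$

PROOF. Apply Theorem 3.2 to the centered variables under $P_m$, for which the random variable corresponding to $g$ is $(g,X)_K-(g,m)_K$. It shows that $\rho_Z$ is in $H(K)$. By (3.4), an unbiased predictor $(g,X)_K$ has mean-square error

$$
\operatorname{Var}[Z]-\|\rho_Z\|_K^2+\|g-\rho_Z\|_K^2 .
$$

Unbiasedness means that $g-\rho_Z$ solves (4.6) with $f=h-\rho_Z$. By (4.7), the unique best choice is $g-\rho_Z=\Pi(h-\rho_Z)$. ∎

## 6. Extension to Normal Probability Densities

The criterion $N(h)<\infty$ also settles the equivalence of normal distributions. The result goes back to Cameron and Martin [11] for Brownian motion and is given for general kernels by Parzen [12]. The argument below is the customary one.

Let $P_m$ be the distribution of a normal time series with mean $m$ and proper covariance kernel $K$. It is defined on the $\sigma$-field of sets of sample functions generated by the coordinates $X(t)$. The index set is again arbitrary.

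**THEOREM 6.1.** *If $m$ belongs to $H(K)$, then $P_m$ and $P_0$ are equivalent, and*

$$
\frac{dP_m}{dP_0}=\exp\left\{(m,X)_K-\tfrac12(m,m)_K\right\}, \tag{6.1}
$$

*where $(m,X)_K$ is formed under $P_0$. Otherwise $P_m$ and $P_0$ are orthogonal.*

PROOF. Suppose that $m$ is in $H(K)$, and let $D$ be the right side of (6.1). Under $P_0$, the variables $(m,X)_K$ and $X_a$ are jointly normal, with zero means, variances $(m,m)_K$ and $Q(a)$, and covariance $m_a$. Hence

$$
E_0[De^{iX_a}]=\exp\{im_a-\tfrac12Q(a)\}.
$$

Thus $D\,dP_0$ has the same finite-dimensional distributions as $P_m$, and so equals it. Since $D>0$, the measures are equivalent.

Suppose that $m$ is not in $H(K)$. By Theorem 3.1, for each $n$ there is a weight $a$ with $2m_a-Q(a)\ge2^n$. Then $m_a>0$, and

$$
m_a^2\ge Q(a)\{2m_a-Q(a)\}\ge2^nQ(a).
$$

Let $B_n=\{X_a>m_a/2\}$. By Chebyshev's inequality, both $P_0(B_n)$ and $1-P_m(B_n)$ are at most $4\cdot2^{-n}$. By the Borel–Cantelli lemma, $\limsup B_n$ has $P_0$-measure $0$ and $P_m$-measure $1$. ∎
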